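\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort,square]{natbib}
\newcommand{\R}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\iden}{\mathrm{iden}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\eps}{\epsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Bounded or Linear:\\ The Identification Complexity of Fairness Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness regularizer makes the best treatment of each person depend on everyone else.
Training methods cope by letting people interact through a few population averages.
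We determine when this can work.
Extending identification complexity from property elicitation, we count the averages that any such method needs on populations of $m$ agents, with no restriction on what is averaged, on the prediction dimension, or on the link.
For binary outcomes, every finite loss and every continuous regularizer, the count is either bounded or linear in $m$, and we characterize it up to constants.
For arbitrary finite outcomes and agent-specific costs, under a mild regularity condition, it is bounded if and only if the regularizer is convex.
Predictive parity is on the linear side even with 0-1 loss, at every weight and for all base rates.
Hence no convex surrogate built from finitely many averages is consistent for it.
For regret $\eps$, we show that $\Theta(\eps^{-1/2})$ averages are necessary and sufficient.
\end{abstract}

\section{Introduction}
Lenders, hospitals and public agencies train predictors by minimizing a loss, often with a regularizer that penalizes disparities between groups.
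Without the regularizer, the optimal treatment of a person is a \emph{property} of that person's outcome distribution; 0-1 loss, for instance, elicits the mode.
Learning then splits into one small problem per person, and every finite loss has a consistent convex surrogate~\citep{ramaswamy}.

A regularizer breaks this splitting.
Finocchiaro~\citep{finocchiaro} modeled the result as a \emph{regularized property}, which maps the outcome distributions of $m$ agents to all $m$ treatments, and studied when it differs from the original property.
That paper closes by observing that the optimization problem appears to grow linearly with $m$, and by asking which regularizers allow a more economical formulation.

In practice, the economical formulations share one design.
Each agent gets a surrogate prediction, and the agents interact only through a few population averages: group moments, the constraints behind Lagrange multipliers, or the gradients of an adversary.
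This design works for demographic parity and equalized odds.
For criteria such as predictive parity, one might hope that the right averages and the right link have yet to be found.
We call the least number of averages for which every solution is optimal the \emph{identification complexity} of the regularized property, and use it to answer Finocchiaro's question.

Our first result is a gap theorem.
With binary outcomes, every continuous regularized objective has complexity either $O(1)$ or $\Theta(m)$ (Theorem~\ref{thm:gap}).
Growth such as $\log m$ or $\sqrt m$ never occurs.
Our second result locates the boundary for any finite set of outcomes: when costs may differ between agents, a locally semiconvex regularizer has bounded complexity exactly when it is convex (Theorem~\ref{thm:convex}).
Theorem~\ref{thm:local} gives a second-derivative test for a fixed loss.
For convex surrogates, the test also applies in Finocchiaro's exact model, with equal weights and deterministic treatments.

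These results appear in \S~\ref{sec:main}.
In \S~\ref{sec:metrics} we apply them to common metrics.
Parity of a smooth statistic has bounded complexity for all losses only if the statistic is affine.
Predictive parity has linear complexity for 0-1 loss at every regularization weight, and any method with $K$ averages has worst-case regret $\Omega(K^{-2})$ (Theorem~\ref{thm:fdr}).
A single convex surrogate matches this rate for all Lipschitz regularizers (Theorem~\ref{thm:upper}).

\subsection{Literature review}
Consistency is understood when the fairness criterion is linear or convex in the confusion matrices.
Such problems reduce to cost-sensitive classification~\citep{menon,agarwal}, and Narasimhan et al.~\citep{narasimhan} give consistent algorithms for convex and ratio-of-linear objectives.
Song et al.~\citep{song} recently characterized consistent surrogate pairs for linear penalties on demographic parity and equal opportunity.
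Rates that condition on the decision have been harder.
Zafar et al.~\citep{zafar} left false discovery and false omission rates to future work.
Later work handles them by solving a grid of linear problems~\citep{celis}, by post-processing probabilities~\citep{baumann}, or by differentiable penalties~\citep{buyl}.
Lohaus et al.~\citep{lohaus} show that common relaxations can fail to deliver fairness.
We know of no earlier result that rules out all surrogates built from finitely many averages, or that characterizes when one can succeed.

Elicitation complexity is due to Lambert et al.~\citep{lambert}, and its version based on identification functions to Frongillo and Kash~\citep{frongillo}.
Lower bounds for convex surrogates use flats of distributions on which one report stays optimal~\citep{ramaswamy,ffw}; Zhang~\citep{zhang} gives a recent application.
Lemma~\ref{lem:flat} is that argument, applied to distributions of agents.
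Those works bound the dimension of one prediction, which we leave unrestricted.

The closest idea comes from economics.
In the theory of message spaces~\citep{mount}, prices coordinate convex economies, while Calsamiglia~\citep{calsamiglia} showed that increasing returns can require infinitely many real messages.
Our constructions share his idea of using nonconvexity to create many tied optima.
There the nonconvex technologies are private and vary with the instance.
Here one known regularizer is fixed, and we classify the regularizers.

\section{Background}
Fix finite sets of groups $\Sc$, outcomes $\Y$ and treatments $\T$, with $|\T|\ge2$.
An agent has a \emph{type} $\alpha=(s,p,\ell)$, consisting of a group $s$, an outcome distribution $p\in\Delta_\Y$, and a vector $\ell\in\reals_+^\T$ of expected costs.
With a \emph{fixed loss} $L:\T\times\Y\to\reals_+$, every agent has $\ell(r)=L(r;p):=\sum_y p(y)L(r,y)$.
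With \emph{free costs}, $\ell$ is arbitrary, as when loans differ in size.

A \emph{population} $\mu$ is a finite list of types $\alpha_i$ with positive weights $w_i$ summing to one.
One can read an agent as a feature value and $w_i$ as its probability.
Throughout we fix \emph{base rates} $\pi_{gy}>0$, and consider only populations with $\sum_{i:s_i=g}w_ip_i(y)=\pi_{gy}$.
Methods may depend on $\pi$, which only strengthens lower bounds.

\subsection{Regularization functions}
A \emph{profile} assigns each agent a lottery $t_i\in\Delta_\T$.
Its \emph{confusion tensor} is
\[
C_{gry}=\sum_{i:s_i=g}w_i\,t_i(r)\,p_i(y).
\]
It lies in the polytope $\Cc=\{C\ge0:\sum_rC_{gry}=\pi_{gy}\}$, whose dimension is $d=|\Sc||\Y|(|\T|-1)$.
A \emph{regularizer} is a function $\R:\Cc\to\reals_+$.
For $\lambda\in(0,1)$, the regularized objective is
\begin{equation}\label{eq:obj}
(1-\lambda)\sum_iw_i\langle t_i,\ell_i\rangle+\lambda\R(C).
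\end{equation}
We write $v(\mu)$ for its infimum, and call the excess over $v(\mu)$ the \emph{regret}.
The regularized property of~\citep{finocchiaro} is the set of minimizers when $w_i=1/m$ and treatments are deterministic.
We allow weights and lotteries, as is usual in the study of consistency~\citep{agarwal,narasimhan}.
In proofs we often divide \eqref{eq:obj} by $1-\lambda$, and write $\Lambda=\lambda/(1-\lambda)$.

\subsection{Property elicitation}
A loss $L$ elicits the property $\Gamma(p)=\arg\min_rL(r;p)$.
A property is \emph{identified} by $V$ if it takes the value $\theta$ exactly when $V(\theta,\cdot)$ has mean zero.
We apply this notion to the distribution of types, and also give each agent a private variable.

\begin{definition}[Coupled method]
A \emph{$K$-coupled method} has an arbitrary set of shared states $\theta$ and an arbitrary set of individual states $u$.
It specifies sets $B(\theta,\alpha)$ of individual states, a statistic $V(\theta,u,\alpha)\in\reals^K$, and a link $\psi(\theta,u,\alpha)\in\Delta_\T$.
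A \emph{solution} on a population is a choice of $\theta$ and $(u_i)$ such that
\[
u_i\in B(\theta,\alpha_i)\ \text{ for all } i,\qquad \sum_iw_iV(\theta,u_i,\alpha_i)=0 .
\]
The solution outputs the profile $t_i=\psi(\theta,u_i,\alpha_i)$.
\end{definition}

\begin{definition}[Identification complexity]
A method is \emph{$\eps$-consistent} on a population if it has a solution there and every solution has regret at most $\eps$.
Let $\iden_\eps(m)$ be the least $K$ for which some $K$-coupled method is $\eps$-consistent on all populations of at most $m$ agents, and let $\iden=\iden_0$.
The objective is \emph{hard} if there is $\kappa>0$ such that
\[
\iden_\eps(m)\ge\kappa\min\{m,\eps^{-1/2}\}-1/\kappa\qquad\text{for all } m\text{ and all }\eps\ge0 .
\]
\end{definition}

If $\R$ is continuous, then $\iden(m)\le m$.
Indeed, $\theta$ can name a population and an optimal lottery for each of its types, $B$ can exclude all other types, and $V$ can check the weights.

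The definition imposes no continuity, convexity or computability.
It covers deterministic algorithms that adaptively read $K$ averages, with $\theta$ the transcript.
It covers the stationary points of any differentiable function of $K$ averages, with $\theta$ their values, and each shared or adversarial parameter adds one equation.
It also covers nonsmooth convex training, as follows.

A \emph{convex surrogate with $K$ averages} minimizes $\rho(\bar\phi)$, where $\bar\phi=\sum_iw_i\phi(u_i,\alpha_i)\in\reals^K$.
The predictions $u_i$ range over a convex set $U$ of any dimension, and $\rho:\reals^K\to\reals$ is convex.
Each coordinate of $\phi$ is either affine in $u$, or convex in $u$ with $\rho$ nondecreasing in that coordinate.
The link may read $\bar\phi$, $u_i$ and $\alpha_i$.

\begin{proposition}\label{prop:surrogate}
The minimizers of a convex surrogate with $K$ averages are the solutions of a $K$-coupled method.
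\end{proposition}
\begin{proof}
Let $\theta=(\bar\phi,\zeta)$ with $\zeta\in\partial\rho(\bar\phi)$.
Take $B(\theta,\alpha)=\arg\min_u\langle\zeta,\phi(u,\alpha)\rangle$ and $V=\phi-\bar\phi$.
Solutions are minimizers by the subgradient inequality.
Conversely, let $Z$ consist of the attainable averages, increased arbitrarily in the non-affine coordinates.
This set is convex, and the average $\bar\phi$ of a minimizer minimizes $\rho$ over $Z$.
So $\bar\phi$ minimizes $\langle\zeta,\cdot\rangle$ over $Z$ for some $\zeta\in\partial\rho(\bar\phi)$, which forces $u_i\in B(\theta,\alpha_i)$ for every $i$.
\end{proof}

\section{Complexity of (regularized) properties}\label{sec:main}
A solution survives any change of weights that preserves its $K$ equations.
To obtain lower bounds, we look for many changes that each create a better profile.

\begin{lemma}\label{lem:flat}
Let $\mu$ have at most $m$ agents, and let $\nu_1,\dots,\nu_n$ be changes of its weights that preserve the base rates.
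Suppose every nonzero vector in $\reals^n$ has a real multiple $\sigma$ such that $\mu+\sum_j\sigma_j\nu_j$ has nonnegative weights and value less than $v(\mu)-\eps$.
Then $\iden_\eps(m)\ge n-d-1$.
\end{lemma}
\begin{proof}
Take a solution on $\mu$ of an $\eps$-consistent $K$-coupled method.
Preserving its equations, and the cost and tensor of its output, imposes $K+d+1$ homogeneous linear conditions on $\sigma$.
If $K+d+1<n$, a line of vectors satisfies them.
Choose $\sigma$ on this line as in the hypothesis.
The same states solve the new population, and their objective is still at least $v(\mu)$.
Their regret therefore exceeds $\eps$, a contradiction.
\end{proof}

\subsection{Binary outcomes: bounded or linear}
Let $\Y=\{0,1\}$, identify $p$ with $p(1)$, and fix a loss.
The objective is then a function $\Psi(C)$ of the tensor alone.

Say that $\mu'$ \emph{refines} $\mu$ if it arises by spreading the weight of each agent over types of the same group, preserving that agent's mean $p$.
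This is Blackwell's order~\citep{blackwell}.
A refinement can reproduce every tensor: give each new type the average treatment of the agents it came from.
Hence $v(\mu')\le v(\mu)$.

\begin{definition}[Resolution]
The \emph{resolution} of the objective is the least $N\le\infty$ such that every population has a refinement with at most $N$ agents and the same value.
\end{definition}

Thus finite resolution means that optimality can always be certified by a small, better informed population that does no better.

Order the agents of each group by $p$.
A \emph{break} of a profile is a pair of consecutive agents in a group who receive different lotteries.
An \emph{interval rule} is a deterministic profile that, in each group, assigns each treatment to an interval of values of $p$.

\begin{lemma}\label{lem:interval}
Every attainable tensor is attained by a mixture of $d+1$ interval rules.
Such a mixture has at most $J:=(d+1)(|\T|-1)$ breaks in each group.
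\end{lemma}
\begin{proof}
The attainable tensors form a polytope of dimension at most $d$.
Each vertex uniquely minimizes some linear function.
To minimize that function, each agent chooses among $|\T|$ affine functions of $p$ that depend only on the group.
Resolving ties by a fixed order on $\T$ gives an interval rule.
Now apply Carath\'eodory's theorem.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\Y=\{0,1\}$.
Fix a loss, a continuous regularizer and $\lambda\in(0,1)$, and let $N$ be the resolution.
There is $\kappa>0$, depending only on $|\Sc|$ and $|\T|$, such that for all $m$,
\[
\kappa\min\{m,N\}-1/\kappa\ \le\ \iden(m)\ \le\ \min\{m,N+d\}.
\]
In particular, $\iden(m)$ is either bounded or $\Theta(m)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Suppose $N<\infty$.
Let $\theta=(\mu',C)$, where $\mu'$ has at most $N$ agents and $\Psi(C)=v(\mu')$.
An individual state is a lottery together with a mean-preserving spread of the agent over the types of $\mu'$ in its group.
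We use $N$ equations to check that the spreads add up to $\mu'$, and $d$ equations to check that the lotteries have tensor $C$.
A solution exists by the definition of $N$.
Any solution on $\mu$ has objective $v(\mu')\le v(\mu)$, so it is optimal.

\emph{A tight population.}
Call a population irreducible if no refinement with the same value has fewer agents.
Refinement is transitive, so a smallest value-preserving refinement is irreducible.
Hence there is an irreducible population with $N'\ge\min\{m,N\}$ agents.
Its types are distinct.

Its value-preserving refinements on the same types form a compact set, because $v$ is continuous in the weights.
Let $P$ maximize $\sum_iw_ip_i^2$ over this set.
By irreducibility, all $N'$ weights of $P$ are positive.
Take a largest group, and number its agents $1,\dots,k$ in increasing order of $p$, so that $k\ge N'/|\Sc|$.
For $1<j<k$, let $\nu_j$ move a unit of weight from agent $j$ to agents $j-1$ and $j+1$, preserving the mean.
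For small $\delta>0$, the population $P+\delta\nu_j$ refines $P$ and has a larger second moment.
By the choice of $P$,
\[
v(P+\delta\nu_j)<v(P).
\]
By Lemma~\ref{lem:interval}, a profile with at most $J$ breaks per group attains this smaller value.
There are finitely many possible sets of breaks.
So for each $j$, one set $X_j$ serves for a sequence of values $\delta\to0$.

\emph{Independent improvements.}
The change $\nu_l$ does not affect the tensor of a profile that is constant on $\{l-1,l,l+1\}$.
Draw an arc from $j$ to $l\ne j$ if agent $l$ belongs to a break in $X_j$.
Out-degrees are at most $2J$.
By Tur\'an's theorem, for every positive integer $n\le(k-2)/(4J+1)$ there is a set $I$ of $n$ indices with no arcs among them.

Divide each group into blocks at the breaks in $\bigcup_{j\in I}X_j$, and make each of $j-1,j,j+1$ a block of its own for $j\in I$.
Merge each block into one agent with the block's total weight and mean.
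The resulting population $\mu$ has at most $n(|\Sc|(J+1)+4)$ agents.
Since $P$ refines it, $v(\mu)\ge v(P)$.
Profiles with breaks in $X_j$, for $j\in I$, remain available with unchanged tensors.

Given a nonzero $\sigma\in\reals^I$, pick $j$ with $\sigma_j\neq0$.
Rescale $\sigma$ so that $\sigma_j$ is a value $\delta$ from the sequence for $j$, small enough that all weights stay positive.
On $\mu+\sum_{l\in I}\sigma_l\nu_l$, the corresponding profile has the same tensor as on $P+\delta\nu_j$.
Its objective is less than $v(P)\le v(\mu)$.
Lemma~\ref{lem:flat} now gives $\iden(m)\ge n-d-1$ for every positive integer
\[
n\le\min\Big\{\frac{m}{|\Sc|(J+1)+4},\ \frac{N'/|\Sc|-2}{4J+1}\Big\}.\qedhere
\]
\end{proof}

\subsection{General outcomes: convex or hard}
We now allow any finite $\Y$.
We need two tools.

A \emph{ladder} is a sequence of $4n$ agents of one group, called \emph{rungs}, with types $\alpha(c_1),\dots,\alpha(c_{4n})$.
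Here $c_1<\dots<c_{4n}$, and $p$ and $\ell$ are affine in the parameter $c$.
Suppose each rung receives a lottery over two treatments $r$ and $r'$.
Fix the ladder's totals $\sum_iw_i(1,c_i)$ and the treatments of all other agents.
The cost and the tensor are then affine functions of the \emph{moments}
\[
(x,z)=\sum_{i=1}^{4n}w_i\,t_i(r')\,(1,c_i).
\]
For $1\le j\le n$, the \emph{$j$th cut} gives $r'$ to the first $4j-2$ rungs and $r$ to the rest.

\begin{lemma}\label{lem:ladder}
The objective is hard if there is $\kappa\in(0,1)$ such that, for every $n$, some population $\mu$ of at most $n/\kappa$ agents contains a ladder with the following properties.
\begin{enumerate}
\item[(a)] All weights $w_i$ and gaps $c_{i+1}-c_i$ are at least $\kappa/n$, and $|c_i|\le1/\kappa$.
\item[(b)] Each cut extends to an optimal profile. For each $\eta\in(0,\kappa]$, some displacement of that profile's moments, of sup-norm at most $\eta$, lowers its objective by at least $\kappa\eta$.
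\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=\kappa^3/(2n^2)$, and let $\omega_j\in\reals^2$ be the displacement for the $j$th cut.
Let $\nu_j$ change $\sum w_i(1,c_i)$ by $\omega_j$ on rungs $4j-3,4j-2$, and by $-\omega_j$ on rungs $4j-1,4j$.
Solving these two $2\times2$ systems shows that each weight changes by at most $(1+1/\kappa)\eta n/\kappa\le\kappa/n$.
The totals, and hence the base rates, are preserved.
Moreover, $\nu_j$ displaces the moments of the $j$th cut by $\omega_j$ and leaves those of the other cuts unchanged.

Rescale any nonzero $\sigma$ so that $\sigma_j=\|\sigma\|_\infty=1$ for some $j$.
The weights stay nonnegative and the value falls by at least $\kappa\eta$.
By Lemma~\ref{lem:flat}, $\iden_\eps(m)\ge n-d-1$ whenever $n\le\kappa m$ and $\eps<\kappa^4/(2n^2)$.
\end{proof}

The second tool, \emph{pinning}, makes local constructions globally valid.
Suppose $\R$ is Lipschitz on a neighborhood of a compact set $Q\subset\Cc$.
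Since $\R\ge0$, there is $M_0$ with
\begin{equation}\label{eq:pin}
\R(C')\ge\R(C)-M_0\|C'-C\|_1\qquad\text{for all }C\in Q,\ C'\in\Cc .
\end{equation}
Mark some treatments of each agent as \emph{forbidden}, so that every profile avoiding them has its tensor in $Q$.
Reassigning weight $w$ moves the tensor by at most $2w$.
So if each forbidden treatment costs more than $2\Lambda M_0$ above a permitted one, any profile that uses forbidden treatments is strictly improved by dropping them.

Call $\R$ \emph{locally semiconvex} if each point in the relative interior of $\Cc$ has a neighborhood on which $\R+M\|\cdot\|_2^2$ is convex for some $M$.
This holds for every finite convex function of twice continuously differentiable statistics.
Examples include absolute differences, maximum gaps and variances of group rates, and conditional mutual information.

\begin{theorem}\label{thm:convex}
Let $\R$ be continuous and locally semiconvex, and fix any $\lambda\in(0,1)$.
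With free costs, (1) if $\R$ is convex, then $\iden(m)\le d$ for all $m$, and (2) if $\R$ is not convex, then the objective is hard, so $\iden(m)=\Theta(m)$.
\end{theorem}
\begin{proof}
(1) This is the usual Lagrangian method.
Let $\theta=(C,\zeta)$ with $\zeta\in\partial\R(C)$.
Each agent chooses a lottery over the minimizers of $(1-\lambda)\ell(r)+\lambda\sum_y\zeta_{sry}p(y)$, and $d$ equations check that the tensor is $C$.
These are the first-order conditions for minimizing \eqref{eq:obj} over the polytope of attainable pairs of cost and tensor.
They are sufficient by convexity.
They are necessary whenever the polytope meets the relative interior of the objective's domain~\citep[Theorem 27.4]{rockafellar}, as it does at the uniform lottery.

(2) \emph{Localizing.}
Convexity is a local condition and $\R$ is continuous.
So there is a relative interior point $C^0$ such that $\R$ is convex on no neighborhood of $C^0$.
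Fix a default treatment $0\in\T$.
Number the triples $(g,r,y)$ with $r\ne0$ by $k=1,\dots,d$, and put $D_k=e_{gry}-e_{g0y}$.
For small $h>0$, the function
\[
F(\mathbf x)=\Lambda\R\Big(C^0+\sum_k(x_k-h/2)D_k\Big),\qquad \mathbf x\in[0,h]^d,
\]
is Lipschitz and not convex, while $F+M\|\mathbf x\|_2^2$ is convex for some $M$.

Any convex piecewise linear functions $f_1,\dots,f_d$ on $[0,h]$ define a population as follows.
For each piece of $f_k$, where $k=(g,r,y)$, create an agent of group $g$ with sure outcome $y$, whose weight is the length of the piece.
Permit it only the treatments $0$ and $r$.
Let $\ell(0)$ be a large constant, and let $\ell(r)-\ell(0)$ be the slope of the piece.
For every triple $(g,r,y)$, add an agent of group $g$ with sure outcome $y$ that is permitted only $r$.
Its weight is $C^0_{gry}-h/2$ if $r\neq0$, and $C^0_{g0y}-(|\T|-1)h/2$ if $r=0$.
Give all forbidden treatments one sufficiently large cost.

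By pinning, only permitted treatments matter.
The cheapest way to switch weight $x_k$ of kind $k$ away from treatment $0$ costs $f_k(x_k)-f_k(0)$.
Up to a constant, the problem is therefore to minimize $\sum_kf_k(x_k)+F(\mathbf x)$ over the cube.

\emph{Reducing to one dimension.}
Let $F_k=F+M\sum_{l>k}x_l^2$.
Then $F_0$ is convex and $F_d$ is not.
Fix $k$ such that $F_k$ is not convex but $F_{k-1}=F_k+Mx_k^2$ is.
For $q\in\reals^{d-1}$, define
\[
\gamma_q(x_k)=\max_{\mathbf x_{-k}}\ \langle q,\mathbf x_{-k}\rangle-F_k(\mathbf x).
\]
Each $\gamma_q$ is Lipschitz, and $\gamma_q-Mx_k^2$ is concave.
Since $F_k$ is convex and continuous in $\mathbf x_{-k}$, we have $F_k=\sup_q[\langle q,\mathbf x_{-k}\rangle-\gamma_q(x_k)]$.
If every $\gamma_q$ were concave, $F_k$ would be convex.
So some $\gamma=\gamma_q$ is not concave.
With the convex functions $\varphi_l(x)=\mathbf 1\{l>k\}Mx^2-q_lx$, we obtain
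\begin{equation}\label{eq:ties}
\gamma(x_k)+\sum_{l\ne k}\varphi_l(x_l)+F(\mathbf x)\ge0,
\end{equation}
and for every $x_k$, equality holds at some $\mathbf x_{-k}$.

\emph{Finding the rungs.}
The right derivative $\gamma'$ is a linear function plus a nonincreasing one.
So $\gamma''$ exists almost everywhere, and $\gamma'(x)-\gamma'(\xi)\le\int_\xi^x\gamma''$ for $\xi<x$.
As $\gamma$ is not concave, $\gamma''>0$ on a set of positive measure.
At each point $\xi$ of that set, Taylor expansion gives a rational $\beta>0$ and an interval $I\ni\xi$ with rational endpoints such that
\begin{equation}\label{eq:taylor}
\beta(x-\xi)^2\le\gamma(x)-\gamma(\xi)-\gamma'(\xi)(x-\xi)\le2\beta(x-\xi)^2\qquad\text{for }x\in I .
\end{equation}
There are countably many pairs $(\beta,I)$, so one pair serves a set $E\subseteq I$ of outer measure $|E|>0$.
Choose $\xi_0<\dots<\xi_{4n}$ in $E$ with gaps at least $|E|/(10n)$.
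Let $c_i$ be the slope of the chord of $\gamma$ over $[\xi_{i-1},\xi_i]$.
The lower bound in \eqref{eq:taylor} gives
\[
\gamma'(\xi_{i-1})+\beta(\xi_i-\xi_{i-1})\ \le\ c_i\ \le\ \gamma'(\xi_i)-\beta(\xi_i-\xi_{i-1}).
\]
Thus consecutive slopes differ by $\Omega(1/n)$.
Together with the upper bound in \eqref{eq:taylor} at the nearer endpoint, these inequalities also show that $\gamma$ lies below each chord.

Let $f_k$ consist of these chords, extended to the left and right with slopes $\mp\mathrm{Lip}(\gamma)$.
Then $f_k$ is convex and $f_k\ge\gamma$.
For each $i$, pick a point $\mathbf x^i$ of equality in \eqref{eq:ties} with $x^i_k=\xi_i$.
For $l\ne k$, let $f_l$ interpolate $\varphi_l$ linearly at $0$, $h$ and the points $x_l^i$, so that $f_l\ge\varphi_l$.
Then $\sum_lf_l+F\ge0$, with equality at every $\mathbf x^i$.

The resulting population has $O(n)$ agents.
The $4n$ chords of $f_k$ form a ladder whose cuts all extend to optimal profiles.
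The displacement $(0,-\eta)$ lowers the cost by $\eta$ and leaves the tensor unchanged.
Lemma~\ref{lem:ladder} applies.
\end{proof}

Intuitively, Theorem~\ref{thm:convex} says that no lifting or change of variables removes nonconvexity without coupling almost as many averages as there are agents.
Some regularity is needed: the minimum of two convex regularizers has bounded complexity, since one can run both methods and compare the results.

\subsection{A test for a fixed loss}
Free costs are unnecessary when the regularizer is concave along a tie of the loss.

\begin{theorem}\label{thm:local}
Fix a loss $L$ eliciting $\Gamma$.
Let $C^0\in\Cc$ have positive entries, and suppose that each treatment, in each group, is the only optimal one for the conditional outcome distribution that $C^0$ assigns to it.
Let $\bar p$ have full support and $\Gamma(\bar p)=\{r,r'\}$ with $r\neq r'$.
Fix a group $g$ and put $D=e_g\otimes(e_{r'}-e_r)\otimes\bar p$.
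Suppose $\R$ is twice continuously differentiable near $C^0$, with negative second derivative along $D$.
Then the following hold for all sufficiently small $\lambda>0$.
\begin{enumerate}
\item[(1)] The objective is hard.
\item[(2)] If the group proportions are rational, there is an integer $m_0$ with the following property.
Let $m$ be a multiple of $m_0$, and take a convex surrogate with $K$ averages, compact finite-dimensional $U$ and continuous $\phi$.
If all its minimizers link to optimal profiles on equally weighted populations of $m$ agents, then $2K\ge m/m_0-1$.
This remains true if lotteries are disallowed.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The vector $L(r',\cdot)-L(r,\cdot)$ is nonzero and has mean zero under $\bar p$, so it is not constant.
Choose $q\in\reals^\Y$ with zero sum and $L(r';q)-L(r;q)=1$.
Rungs will belong to group $g$ and have distributions $\bar p+cq$.
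Put $D'=e_g\otimes(e_{r'}-e_r)\otimes q$ and $F(x,z)=\R(C^0+xD+zD')$.
Fix $h>0$ so small that three conditions hold on $[-h,h]^2$: these tensors lie where $\R$ is smooth, $F_{xx}<0$, and the vector $C^0_{gr\cdot}-x\bar p-zq$ is positive with $r$ as its only optimal treatment.

For small $\Lambda$, the function $G(x,z)=z+\Lambda(F(x,z)-F(0,0))$ has $G_z\ge1/2$ on this square.
Its zero set over $[0,h]$ is a graph $z=\gamma(x)$, with $\gamma(0)=0$ and $\gamma,\gamma'=O(\Lambda)$.
Moreover,
\[
\gamma''=-\Lambda\,\frac{F_{xx}+2F_{xz}\gamma'+F_{zz}\gamma'^2}{1+\Lambda F_z}
\]
is positive and bounded away from zero.
Take $4n$ rungs of weight $h/(4n)$, whose parameters are the slopes of the consecutive chords of $\gamma$.
For each group and treatment, add an \emph{anchor} agent whose weight times distribution is the corresponding vector of $C^0$.
From the anchor $(g,r)$, subtract the ladder's total $h\bar p+\gamma(h)q$.
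The base rates are then $\pi$.

Permit each anchor only its own treatment, and each rung only $r$ and $r'$.
Forbidden treatments cost at least a positive margin more, independently of $n$ and of small $\Lambda$.
So pinning applies for small $\Lambda$.
Every remaining profile has objective $G(x,z)$ up to a constant.
For given $x$, the moment $z$ is uniquely minimized by switching the rungs in order, which traces the chords.
Hence $z\ge\gamma(x)$ and $G\ge0$, with equality at every cut.
The displacement $(0,-\eta)$ lowers $G$ by at least $\eta/2$, so Lemma~\ref{lem:ladder} applies.

(2) The hypotheses on $C^0$ are open, so we may take $h$ and all anchor weights rational.
Choose $m_0$ so that $h/4$ and the anchor weights are multiples of $1/m_0$.
Let $n=hm/4\ge m/m_0$, and split each anchor into identical agents.
The population now has $m$ agents of weight $1/m$.

Let $\sigma$ range over the unit sphere $S^{n-2}$ of the zero-sum subspace of $\reals^n$.
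For a small fixed $\eta>0$, change $c_{4j-2}$ by $-\eta\sigma_j$ and $c_{4j-1}$ by $\eta\sigma_j$.
This preserves the base rates and the order of the rungs.
It moves only the vertices of the chord curve that lie at the cuts, and lowers the $j$th of these exactly when $\sigma_j>0$.
Some $\sigma_j$ is positive, so the minimum of $G$ becomes negative, with or without lotteries.
Consequently, every optimal profile gives $r'$ to rungs $i\le4j-3$ and $r$ to rungs $i\ge4j$, for some $j$ with $\sigma_j>0$.
The vectors $\sigma$ and $-\sigma$ have no positive coordinate in common.
So optimal profiles for $\sigma$ and $-\sigma$ always disagree on some unperturbed rung $4j$.

Suppose $2K\le n-2$.
Add $\delta\sum_i\|u_i\|_2^2$ to the surrogate, so that its minimizer is unique and continuous in $\sigma$.
Map $\sigma$ to the sums of $\phi$ over the perturbed and over the unperturbed agents, a point of $\reals^{2K}$.
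By the Borsuk--Ulam theorem, some antipodal pair has the same image.
Let $\delta\to0$ along a convergent subsequence.
We obtain minimizers $u^+$ and $u^-$ of the original surrogate, for some $\sigma$ and $-\sigma$, with the same two sums.

Now replace the predictions of the unperturbed agents in $u^-$ by those in $u^+$.
The average $\bar\phi$ is unchanged, so the result is still a minimizer for $-\sigma$.
Its link agrees with that of $u^+$ on every unperturbed agent, so the two profiles cannot both be optimal.
\end{proof}

\section{Complexity of common fairness metrics for binary classification}\label{sec:metrics}
Until \S~\ref{sec:approx}, let $\T=\Y=\{0,1\}$ and $\Sc=\{a,b\}$.

\subsection{Parity of a statistic}
Most group fairness regularizers have the form $\R=|f(C^a)-f(C^b)|$, where $C^g$ is the normalized confusion matrix of group $g$.

\begin{corollary}\label{cor:parity}
Let $f$ be twice continuously differentiable on positive matrices.
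If $f$ is affine on the matrices with each given outcome marginal, then $\iden(m)\le4$ for every loss, weight and choice of base rates.
If $f$ is not affine on the positive matrices with some outcome marginal, then there are base rates and a fixed loss for which the objective is hard at all small $\lambda>0$.
\end{corollary}
\begin{proof}
In the first case $\R$ is convex, and Theorem~\ref{thm:convex}(1) applies.
In the second, give both groups weight $1/2$ and that marginal.
The Hessian of $f$ is nonzero on an open set of such matrices.
In this set, choose $C^a$ so that $\nabla f\ne0$ and the treated and untreated have different outcome distributions.
The second derivative of $f$ along $(e_1-e_0)\otimes\bar p$ vanishes for at most two distributions $\bar p$.
Choose $\bar p$ strictly between the two outcome distributions so that it does not vanish.
Choose a loss that is indifferent exactly at $\bar p$, oriented so that each treatment is optimal for its own outcome distribution.
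Finally, choose $C^b$ near $C^a$, with the sign of $f(C^a)-f(C^b)$ opposite to that of the second derivative.
Theorem~\ref{thm:local} applies.
\end{proof}

Thus parity of selection rates, true positive rates, false positive rates or accuracy has bounded complexity.
So do equalized odds and bounded group loss, which are convex.
Parity of precision, negative predictive value or $F_1$ score is hard for a suitable loss.

\subsection{Predictive parity}
Predictive parity compares the false discovery rates $\FDR_g=C_{g10}/(C_{g10}+C_{g11})$.
This is the regularizer that~\citep{finocchiaro} studies under the name equalized FPR.
Here we need neither a special loss nor a small weight.
The next theorem also allows any convention for groups in which few agents are treated.

\begin{theorem}\label{thm:fdr}
Let $L$ be 0-1 loss.
Suppose $\R=|\FDR_a-\FDR_b|$ whenever each group $g$ has treated weight at least $\pi_{g1}/2$.
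Then the objective is hard for all base rates and every $\lambda\in(0,1)$.
\end{theorem}
\begin{proof}
Write $F_g=C_{g10}$ and $G_g=C_{g11}-C_{g10}$.
Up to a constant, the objective is $-G_a-G_b+\Lambda\R$.
When $G_g>0$, put $\tau_g=F_g/G_g$, so that $\FDR_g=\tau_g/(1+2\tau_g)$.

Let $\delta=\frac18\min_{g,y}\pi_{gy}$ and $A_g=\pi_{g1}-\delta$.
For a small $\beta>0$, set $\beta_a=\beta$ and $\beta_b=-\beta$, and define
\[
\gamma_g(F)=\tfrac12\Big(A_g+\sqrt{A_g^2+4\beta_gF}\Big),\qquad F\in[0,1].
\]
This is the larger root of $G^2-A_gG-\beta_gF=0$.
We take $\beta\le36\delta^2\Lambda$ small enough that $\gamma_g$ is smooth and $|\gamma_g'|\le\delta$.
Both functions are strongly concave, since $\gamma_g''=-2\beta^2(A_g^2+4\beta_gF)^{-3/2}$.
The graph of $\gamma_g$ contains the points
\begin{equation}\label{eq:points}
(F,G)=(A_g+\beta_g\tau)\,(\tau,1),\qquad \tau=\frac{i\delta}{4n},\quad i=0,\dots,4n .
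\end{equation}

Group $g$ begins with an agent of weight $A_g$ and $p=1$.
Next come $4n$ agents whose treatment moves $(F,G)$ from each point of \eqref{eq:points} to the next.
Their weights on outcomes $0$ and $1$ are the increments $\Delta F$ and $\Delta F+\Delta G$, both positive.
A last agent completes the base rates.
For small $\beta$, it has weight $\delta(1-A_g-\beta_g(1+\delta))\in(0,\delta)$ on outcome $1$, and at least $7\delta$ on outcome $0$.
Its slope $\Delta G/\Delta F$ is therefore at most $-6/7<-\delta$.
The agents are listed in decreasing order of slope, so every profile satisfies
\[
G_g\le\gamma_g(F_g)\le A_g+\delta .
\]

We claim that $G_a+G_b-\Lambda\R\le A_a+A_b$ for every profile.
We may assume $G_a+G_b>A_a+A_b$.
Then $G_g>A_g-\delta\ge\frac34\pi_{g1}\ge6\delta$ for both groups, so the formula for $\R$ applies.
Also $A_g/2\le G_g\le\gamma_g(F_g)$, so $G_g$ lies between the two roots, and thus $G_g\le A_g+\beta_g\tau_g$.
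The treated weight $G_g(1+2\tau_g)$ is at most one.
Therefore
\[
G_a+G_b-A_a-A_b\le\beta|\tau_a-\tau_b|=\beta(1+2\tau_a)(1+2\tau_b)\R\le\frac{\beta\R}{36\delta^2}\le\Lambda\R,
\]
as claimed.
Equality holds whenever both groups stop at the same index $i$ in \eqref{eq:points}, so all these profiles are optimal.

The $4n$ middle agents of group $a$ form a ladder with parameter $c=1-p=1/(2+\Delta G/\Delta F)$.
Their weights are $\Omega(1/n)$, and so are their gaps, by strong concavity.
The moments are the treated weight and the false positive weight of the rungs.
At a cut, displace them by $\eta(G_a+2F_a,F_a)$.
This multiplies $(F_a,G_a)$ by $1+\eta$.
It keeps $\R=0$ and lowers the loss by at least $6\delta\eta$.
Lemma~\ref{lem:ladder} applies.
\end{proof}

By Proposition~\ref{prop:surrogate}, no convex surrogate with finitely many averages is consistent for this objective, whatever its prediction dimension and link.
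If it uses $K$ averages and attains its minima, then on some population of $O(K)$ agents a global minimizer has regret $\Omega(K^{-2})$.

Theorem~\ref{thm:local}(2) applies as well.
Take $\bar p=(1/2,1/2)$ and a nearly perfect $C^0$ with $\FDR_a>\FDR_b$.
Along $D$ we have $\FDR_a=\frac12-\frac{G_a}{2(G_a+2F_a+x)}$, whose second derivative in $x$ is negative.
So for small $\lambda$, convex surrogates need $\Omega(m)$ averages in the equally weighted, deterministic model of~\citep{finocchiaro}.

\subsection{Approximate consistency}\label{sec:approx}
For binary outcomes and a fixed loss, the exponent $1/2$ is optimal.
The surrogate below is linear in $p$, so it can be trained on observed labels.
It places points on each group's ROC curve in the manner of Dudley's approximation of convex bodies~\citep{dudley}.

\begin{theorem}\label{thm:upper}
Let $\Y=\{0,1\}$, with any finite $\Sc$ and $\T$.
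For every $n$ there is one convex surrogate with $2|\Sc|(n+1)$ averages that has the following property.
For every fixed-loss objective $\Psi$ that is $M$-Lipschitz in $\|\cdot\|_1$, some link gives all its minimizers regret at most $4M|\Sc|(|\T|-1)/n^2$ on every population.
\end{theorem}
\begin{proof}
Each agent predicts $0\le u_{i0}\le\dots\le u_{in}\le1$.
The averages are $x_{gj}=\sum_{i:s_i=g}w_iu_{ij}$ and $z_{gj}=\sum_{i:s_i=g}w_iu_{ij}p_i$.
With $\beta_j=-1+2j/n$, the surrogate is
\[
\sum_{g,j}\Big[\tfrac12(x_{gj}-\beta_j)^2-z_{gj}\Big].
\]
Fix a group, of total weight $W$.
Let $H(x)$ be the largest $z$ attainable with selected weight $x\in[0,W]$, obtained by selecting agents in decreasing order of $p$.
Then $H$ is concave with slopes in $[0,1]$.
Let $x_j$ be the unique minimizer of $\frac12(x-\beta_j)^2-H(x)$, so that $0=x_0\le\dots\le x_n=W$.
The corresponding selections are nested, so all terms can be minimized at once.
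Every minimizer therefore has averages $(x_j,H(x_j))$, with $u_{i0}=0$ and $u_{in}=1$.

The number $\zeta_j=x_j-\beta_j$ is a supergradient of $H$ at $x_j$.
If $x_j<x_{j+1}$, the chord between these points has slope in $[\zeta_{j+1},\zeta_j]$, and $(x_{j+1}-x_j)+(\zeta_j-\zeta_{j+1})=2/n$.
So on this interval, the piecewise linear interpolant $\hat H$ satisfies
\[
0\le H-\hat H\le(x_{j+1}-x_j)(\zeta_j-\zeta_{j+1})\le1/n^2 .
\]

The link places agent $i$ in bin $j$ with probability $u_{ij}-u_{i,j-1}$.
The bins form a population that is determined by the averages and has curve $\hat H$.
The link applies an optimal profile for that population.
Now consider an interval rule on the original population.
In each group, its tensor is determined by the points $(x,H(x))$ at no more than $|\T|-1$ thresholds.
Using the same values of $x$ on the bins replaces $H$ by $\hat H$.
Each threshold thereby changes four entries by at most $1/n^2$.
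By Lemma~\ref{lem:interval}, every attainable tensor is thus within $4|\Sc|(|\T|-1)/n^2$ of one attainable on the bins.
\end{proof}

Flooring the denominator of $\FDR_g$ at any level in $(0,\pi_{g1}/2]$ makes predictive parity Lipschitz, and Theorem~\ref{thm:fdr} still applies.
For this regularizer, as $\min\{m,\eps^{-1/2}\}\to\infty$,
\[
\iden_\eps(m)=\Theta\big(\min\{m,\eps^{-1/2}\}\big).
\]

\section{Discussion and Conclusion}
The linear growth suspected in~\citep{finocchiaro} is real for predictive parity and avoidable for convex regularizers.
With binary outcomes and a continuous regularizer, there is nothing in between.
The results also explain why methods with optimality guarantees for predictive parity rely on grids or on full probability estimates: a fixed number of averages cannot suffice.

\paragraph{Limitations and considerations}
The lower bounds hold in the worst case over populations, and assume that the hypothesis class can treat each agent separately.
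They count shared information and do not bound running time.
Methods that sort the agents or compare all pairs can use about $m$ averages, and are not ruled out.
The upper bound $N+d$ in Theorem~\ref{thm:gap} is a certificate of optimality and need not come from a convex program.
For equal weights, we proved a lower bound only for convex surrogates and small $\lambda$.
Finally, the complexity of a criterion says nothing about whether it is the right notion of fairness for an application.

\paragraph{Future work}
We do not know whether the gap in Theorem~\ref{thm:gap} holds for every fixed loss with three or more outcomes.
In that setting, and with free costs, the optimal exponent of $\eps$ is also open.
It would be useful to identify natural classes of populations on which hard regularizers need few averages.

\end{document}
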